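# Sequential Conformal Risk Control by Comparing Leave-One-Out Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Conformal Risk Control (SeqCRC), due to Andéol, Mossina, Mazoyer and Gerchinovitz, tunes the confidence threshold of an object detector and then its error margins on the same calibration set. Its guarantee was proved by constructing two nested oracle parameters, comparing them with the computed ones, and showing that they are permutation invariant. We prove the full guarantee without these oracles. We run the method on every leave-one-out sample and select the run with the smallest margin. The calibration constraint of that single run bounds the sum of all held-out losses.

## I. Introduction

An object detector is calibrated in stages. A confidence threshold decides which boxes are kept, and the kept boxes then receive margins and sets of labels. If every stage uses the same data, the losses seen by a later stage depend on an earlier data-driven choice, and the usual guarantee of Conformal Risk Control (CRC) [2] does not apply directly.

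Andéol et al. [1] resolve this with two confidence thresholds: a conservative one for prediction, and an optimistic one for calibrating the margins. Their main theorem [1, Theorem 2] states that this method controls the expected losses at every sample size. The method and the theorem are theirs. Our subject is the proof.

Section II recalls the setting. Our contributions are the following:

1. We prove the theorem, under its original hypotheses and with its original constants, from one comparison between runs of the method. Section III gives the statement and compares the two proofs. Appendix A contains the complete argument, which invokes no earlier result on conformal prediction.
2. As a by-product, we show that losses that are not monotone in the confidence parameter need only be monotonized between two computable thresholds, provided they are monotone at the largest margin (Proposition 1).

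### A. Related Works

*Oracle arguments.* The analysis of CRC [2] compares the calibrated parameter with an oracle that also sees the test point. The proof in [1], the only earlier proof of the SeqCRC theorem that we know of, nests two such oracles. Joshi et al. [3] use a hierarchy of symmetric auxiliary thresholds for sequential risks with a different monotonicity pattern. Xu et al. [4] obtain a finite-sample guarantee for two-stage CRC by splitting the calibration data.

*Leave-one-out arguments.* Writing a risk as the expected average of held-out losses is classical; see, e.g., [5]. In risk control, this identity is used by Angelopoulos [6, Theorem 1] and by Bai and Ramdas [7, Lemma 3.1]. It leaves open how to bound that average for a given method.

The closest argument to ours is [6, Proposition 1]. It treats one-parameter CRC by observing that each leave-one-out threshold is feasible for the full sample and therefore dominates the oracle. Our confidence step is that argument with the smallest leave-one-out threshold in place of the oracle. Selecting an extreme index is also a familiar device in validity proofs for p-values, e.g., [8]. What we add is a direct comparison between different runs of SeqCRC, which lets this device handle the second stage.

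## II. Setting: Object Detection with Three Parameters

A fixed detector is post-processed with three real parameters. The *confidence* parameter governs how many boxes are kept. The *localization* and *classification* parameters, which we call margins, govern the sizes of the boxes and of the label sets. Larger values are more conservative.

The parameters range over nonempty compact sets $\Lambda^{\mathrm{cnf}},\Lambda^{\mathrm{loc}},\Lambda^{\mathrm{cls}}\subset\mathbb R$, with maxima $\bar\lambda^{\mathrm{cnf}},\bar\lambda^{\mathrm{loc}},\bar\lambda^{\mathrm{cls}}$. As in [1], the symbol $\bullet$ stands for either $\mathrm{loc}$ or $\mathrm{cls}$. An annotated image $Z_i=(X_i,Y_i)$ enters the analysis only through its losses

$$
L_i^{\mathrm{cnf}}(s)\quad\text{and}\quad L_i^\bullet(s,t),\qquad s\in\Lambda^{\mathrm{cnf}},\ t\in\Lambda^\bullet .
$$

We write $N=n+1$, with $n\ge1$. The images $Z_1,\dots,Z_n$ are used for calibration, and $Z_N$ is the test image.

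## III. Sequential Conformal Risk Control

### A. Background: The Oracle Argument

The proof in [1] introduces a second calibration procedure, which sees all $N$ images. It computes a threshold $\lambda_*^{\mathrm{cnf}}$ and then, from that threshold, a margin $\lambda_*^\bullet$. A lemma shows that both are invariant under permutations of the images, which gives risk control for this pair. Three inequalities between oracle and computed parameters then transfer the guarantee to SeqCRC. We will work with SeqCRC alone.

### B. Risk Control without Oracles

#### 1) Notation and assumptions

The hypotheses are those of [1, Theorem 2].

**Assumption 1.** The variables $Z_1,\dots,Z_N$ are i.i.d., and $(L_i^{\mathrm{cnf}},L_i^{\mathrm{loc}},L_i^{\mathrm{cls}})$ is a fixed measurable function of $Z_i$.

**Assumption 2.** The losses $L_i^{\mathrm{cnf}}$ and $L_i^\bullet$ have values in $[0,B^{\mathrm{cnf}}]$ and $[0,B^\bullet]$ respectively. They are non-increasing and right-continuous in each argument separately. Moreover, $L_i^\bullet(\bar\lambda^{\mathrm{cnf}},\bar\lambda^\bullet)=0$ almost surely.

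The last condition is stated in [1] for $i\le n$. It extends to $i=N$ because the images have the same law. As in [1], we leave aside the routine measurability of the calibrated parameters and of the losses evaluated at them.

#### 2) The SeqCRC method

Let $\tilde B=\max\{B^{\mathrm{cnf}},B^{\mathrm{loc}},B^{\mathrm{cls}}\}$ and

$$
S(s)=\max\Big\{\sum_{i=1}^nL_i^{\mathrm{cnf}}(s),\ \sum_{i=1}^nL_i^{\mathrm{loc}}(s,\bar\lambda^{\mathrm{loc}}),\ \sum_{i=1}^nL_i^{\mathrm{cls}}(s,\bar\lambda^{\mathrm{cls}})\Big\}.
$$

In the notation of [1], $S=n\tilde R_n^{\mathrm{cnf}}$. Given target levels $\alpha^{\mathrm{cnf}}$ and $\alpha^\bullet$, the first stage computes the conservative and optimistic thresholds

$$
\lambda_+^{\mathrm{cnf}}=\inf\big\{s\in\Lambda^{\mathrm{cnf}}: S(s)+\tilde B\le N\alpha^{\mathrm{cnf}}\big\},\tag{1}
$$

$$
\lambda_-^{\mathrm{cnf}}=\inf\big\{s\in\Lambda^{\mathrm{cnf}}: S(s)\le N\alpha^{\mathrm{cnf}}\big\},\tag{2}
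$$

where $\inf\varnothing=\bar\lambda^{\mathrm{cnf}}$. The second stage computes

$$
\lambda_+^\bullet=\inf\Big\{t\in\Lambda^\bullet: B^\bullet+\sum_{i=1}^nL_i^\bullet(\lambda_-^{\mathrm{cnf}},t)\le N\alpha^\bullet\Big\}.\tag{3}
$$

#### 3) Theoretical analysis

**Theorem 1** (Theorem 2 in [1]). *Under Assumptions 1 and 2, let $\alpha^{\mathrm{cnf}}\ge0$ and $\alpha^\bullet\ge\alpha^{\mathrm{cnf}}+B^\bullet/N$. The parameters (1)–(3) are almost surely well defined, and*

$$
\mathbb E\big[L_N^\bullet(\lambda_+^{\mathrm{cnf}},\lambda_+^\bullet)\big]\le\alpha^\bullet .\tag{4}
$$

*If in addition $L_i^{\mathrm{cnf}}(\bar\lambda^{\mathrm{cnf}})\le\alpha^{\mathrm{cnf}}$ almost surely for every $i\le N$, then*

$$
\mathbb E\big[L_N^{\mathrm{cnf}}(\lambda_+^{\mathrm{cnf}})\big]\le\alpha^{\mathrm{cnf}} .\tag{5}
$$

*Proof.* The proof is given in Appendix A. ∎

The idea is to let each image take a turn as the test image. Replacing one calibration image changes $S$ by at most $\tilde B$, which is exactly the gap between the constraints (1) and (2). Hence the optimistic threshold of *any* run is at most the conservative threshold of *every* run. The run with the smallest margin has therefore checked its constraint (3) at parameters no larger than those used on any held-out image.

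The table lists what each proof has to construct or verify.

| Ingredient | Proof in [1] | Appendix A |
|---|---|---|
| Auxiliary objects | A full-sample risk and two nested oracle problems | Leave-one-out runs of SeqCRC itself |
| Sets shown to be nonempty | The set in (3) and both oracle sets | The set in (3) |
| Comparisons to be proved | $\lambda_-^{\mathrm{cnf}}\le\lambda_*^{\mathrm{cnf}}$, $\ \lambda_*^{\mathrm{cnf}}\le\lambda_+^{\mathrm{cnf}}$, $\ \lambda_*^\bullet\le\lambda_+^\bullet$ | One, inequality (6) |
| Permutation invariance of parameters | A lemma covering both oracles | Not used |

The joint guarantee [1, Corollary 1] at level $\alpha^{\mathrm{loc}}+\alpha^{\mathrm{cls}}$ follows by adding the two instances of (4). We close with two comments, neither of which is needed for Theorem 1.

**On the role of *symmetry*.** Of the i.i.d. assumption, the proof uses only exchangeability. Of the first stage, the proof of (4) uses only the comparison (6) and the feasibility of (3). Any other pair of first-stage rules with these two properties also gives (4), even if the rules depend on the order of the calibration images.

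**On the *monotone loss* assumption.** Detection losses can fail to be monotone in $s$, because keeping more boxes changes how they are matched to the ground truth. The remedy in [1] replaces each loss in (3) by its supremum over all $s\ge\lambda_-^{\mathrm{cnf}}$. Our proof evaluates held-out losses only at the thresholds of the leave-one-out runs, so a smaller range suffices. Define $\lambda_{++}^{\mathrm{cnf}}$ by (1) with $2\tilde B$ in place of $\tilde B$.

**Proposition 1.** *In Assumption 2, require $L_i^\bullet(\cdot,t)$ to be non-increasing only for $t=\bar\lambda^\bullet$. Theorem 1 remains true if $L_i^\bullet(\lambda_-^{\mathrm{cnf}},t)$ is replaced in (3) by*

$$
U_i(t)=\sup\big\{L_i^\bullet(s,t): s\in\Lambda^{\mathrm{cnf}},\ \lambda_-^{\mathrm{cnf}}\le s\le\lambda_{++}^{\mathrm{cnf}}\big\}.
$$

*Proof.* The proof is given in Appendix B. ∎

## IV. Conclusion & Future Works

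The SeqCRC guarantee follows from the calibration constraint of a single leave-one-out run, the one with the smallest margin. The optimistic threshold is what makes that constraint apply to the other runs. The same reasoning gives Proposition 1, whose margins are never larger than those obtained by monotonizing over the whole range. We have not measured this gain on detection benchmarks, which would be a natural next step.

## References

[1] L. Andéol, L. Mossina, A. Mazoyer, and S. Gerchinovitz, "Conformal object detection by sequential risk control," arXiv:2505.24038, 2025.

[2] A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster, "Conformal risk control," in *International Conference on Learning Representations*, 2024.

[3] S. Joshi, Y. Sun, H. Hassani, and E. Dobriban, "MultiRisk: Multiple risk control via iterative score thresholding," arXiv:2512.24587.

[4] Y. Xu, M. Ying, W. Guo, and Z. Wei, "Two-stage risk control with application to ranked retrieval," arXiv:2404.17769, 2024.

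[5] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, no. 2, pp. 248–292, 1994.

[6] A. N. Angelopoulos, "Conformal risk control for non-monotonic losses," arXiv:2602.20151, 2026.

[7] T. Bai and A. Ramdas, "A uniform improvement to conformal risk control via a generalization of e-closure," arXiv:2610.35821, 2026.

[8] M. T. Harrison, "Conservative hypothesis tests and confidence intervals using importance sampling," *Biometrika*, vol. 99, no. 1, pp. 57–69, 2012.

## Appendix A: Proof of the Main Theorem

All statements below hold almost surely. By compactness and right-continuity, each set in (1)–(3) contains its infimum whenever it is nonempty.

**Step 1: the parameters are well defined.** Only (3) needs an argument, and it is the same as in [1]. We have

$$
\sum_{i=1}^nL_i^\bullet(\lambda_-^{\mathrm{cnf}},\bar\lambda^\bullet)\le N\alpha^{\mathrm{cnf}}\le N\alpha^\bullet-B^\bullet .
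$$

The first inequality follows from (2) if that set is nonempty. Otherwise $\lambda_-^{\mathrm{cnf}}=\bar\lambda^{\mathrm{cnf}}$ and the sum is zero. Thus the set in (3) contains $\bar\lambda^\bullet$.

**Step 2: leaving one image out.** For $i=1,\dots,N$, let *run $i$* be SeqCRC calibrated on $(Z_k)_{k\ne i}$. Write $S_i,\,s_i^+,\,s_i^-,\,t_i$ for its values of $S,\,\lambda_+^{\mathrm{cnf}},\,\lambda_-^{\mathrm{cnf}},\,\lambda_+^\bullet$.

Moving $Z_i$ to the last position preserves the law of the sample. So for every $i$, the left sides of (4) and (5) equal $\mathbb E[L_i^\bullet(s_i^+,t_i)]$ and $\mathbb E[L_i^{\mathrm{cnf}}(s_i^+)]$. It therefore suffices to bound the sums of these $N$ held-out losses by $N\alpha^\bullet$ and $N\alpha^{\mathrm{cnf}}$ respectively.

**Step 3: proof of (5).** Choose $j$ with the smallest $s_j^+$. Then

$$
\sum_{i=1}^NL_i^{\mathrm{cnf}}(s_i^+)\le\sum_{i=1}^NL_i^{\mathrm{cnf}}(s_j^+)\le N\alpha^{\mathrm{cnf}} .
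$$

The first inequality is monotonicity. For the second, if the set (1) of run $j$ is nonempty, the middle sum is at most $S_j(s_j^+)+\tilde B\le N\alpha^{\mathrm{cnf}}$. Otherwise $s_j^+=\bar\lambda^{\mathrm{cnf}}$, and each term is at most $\alpha^{\mathrm{cnf}}$ by the additional hypothesis.

**Step 4: proof of (4).** Two runs differ in at most one image, and all losses lie in $[0,\tilde B]$, so $S_j\le S_i+\tilde B$. The set (1) of run $i$ is therefore contained in the set (2) of run $j$. Taking infima, with $\inf\varnothing=\bar\lambda^{\mathrm{cnf}}$, gives

$$
s_j^-\le s_i^+\qquad\text{for all }i,j.\tag{6}
$$

Now choose $j$ with the smallest $t_j$. Bound the $j$-th held-out loss by $B^\bullet$, and apply monotonicity in both arguments to the others:

$$
\sum_{i=1}^NL_i^\bullet(s_i^+,t_i)\ \le\ B^\bullet+\sum_{i\ne j}L_i^\bullet(s_j^-,t_j)\ \le\ N\alpha^\bullet .
$$

The last inequality is the constraint (3) of run $j$. ∎

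## Appendix B: Proof of Proposition 1

Each $U_i$ is non-increasing. It is also right-continuous: if $u_k\downarrow t$ in $\Lambda^\bullet$, exchanging the suprema over $k$ and $s$ gives $\sup_kU_i(u_k)=U_i(t)$. Since $\lambda_-^{\mathrm{cnf}}\le\lambda_{++}^{\mathrm{cnf}}$, monotonicity at $\bar\lambda^\bullet$ gives $U_i(\bar\lambda^\bullet)=L_i^\bullet(\lambda_-^{\mathrm{cnf}},\bar\lambda^\bullet)$. Steps 1–3 are therefore unchanged.

Let $s_j^{++}$ be the value of $\lambda_{++}^{\mathrm{cnf}}$ in run $j$. As in the proof of (6), the inequality $S_i+\tilde B\le S_j+2\tilde B$ gives $s_i^+\le s_j^{++}$. Choose $j$ with the smallest $t_j$. For $i\ne j$,

$$
L_i^\bullet(s_i^+,t_i)\le L_i^\bullet(s_i^+,t_j)\le\sup\big\{L_i^\bullet(s,t_j):s\in\Lambda^{\mathrm{cnf}},\ s_j^-\le s\le s_j^{++}\big\}.
$$

Sum over $i\ne j$ and bound the remaining held-out loss by $B^\bullet$. The modified constraint (3) of run $j$ bounds the total by $N\alpha^\bullet$, and Step 2 gives (4). ∎
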